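# Dimension-Free Accuracy of Relaxed Block Coordinate Descent in a Random Basis for Nonseparable Nondifferentiable Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical theory of block coordinate descent requires the nondifferentiable part of the objective to be separable. If the subgradients of the nonseparable part jump by $D$, the method can stall with an error of order $\sqrt N D$, where $N$ is the number of blocks. We remove the factor $\sqrt N$ under three conditions: the orthonormal basis is drawn at random, once for the whole run; the block minimizations are under-relaxed by a fixed factor $\omega\in[2/3,1)$; and the starting point avoids a set of exponentially small relative volume. For a weakly convex function plus a separable lower semicontinuous function, we bound the stationarity error at a short cycle in a bounded region. The bound grows like the square root of the cycle number and does not depend on the dimension. For a convex problem with a bounded level set, whose nonseparable part differs from a smooth $\mu$-strongly convex function by a $D$-Lipschitz function, the iterates come and remain within distance $D/\mu$ of the minimizers, up to logarithms and powers of the condition number. Examples show that neither the random basis nor the exceptional set can be dropped, and that the order $D$ is optimal. The results are applied to sample average approximations of convex stochastic programs.

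**Key Words.** Block coordinate descent, nondifferentiable minimization, nonseparable functions, under-relaxation, random basis, time reversal.

## 1. Introduction

The block coordinate descent (BCD) method minimizes a function of $n$ variables over each of $N$ blocks of coordinates in turn. It has long been known that a kink can stop the method at a nonstationary point (Refs. 1–2). Tseng (Ref. 3), extending work of Auslender (Ref. 2), showed that cluster points are stationary under weak convexity or uniqueness conditions when the objective is a differentiable function plus a separable one. The later complexity theory rests on the same structure (Refs. 4–6).

When the kinks couple the blocks, the usual remedies are to smooth the objective (Ref. 7), to introduce dual variables (Ref. 8), or to draw a new random direction at every step (Ref. 9). The methods of Ref. 10 allow a nonseparable term, but take it to be twice differentiable. Block minimization is nevertheless used on problems with coupled kinks, such as least absolute deviations regression (Refs. 11–12). The convergence theorem of Ref. 12 assumes the regularity condition of Ref. 3, which rules out the troublesome points.

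In this paper, we ask how much nonseparable nondifferentiability the method tolerates. We consider

$$f(x)=f_0(x)+\sum_{k=1}^N f_k(U_k^Tx),\tag{1}$$

where $U=[U_1,\dots,U_N]$ is an $n\times n$ orthogonal matrix and $U_k$ has $n_k$ columns. For $U=I$, this is the form studied in Ref. 3. We do not assume that $f_0$ is differentiable. Our standing assumption is the following.

(A1) The function $f_0$ is finite, and $f_0+(\sigma/2)\|\cdot\|^2$ is convex for some $\sigma\ge0$. Each $f_k:\Re^{n_k}\to\Re\cup\{\infty\}$ is proper and lower semicontinuous (lsc). None of these functions depends on $U$.

If the subgradients of $f_0$ jump by at most $D$, then a coordinatewise minimum point has stationarity error at most $\sqrt N D$. This order is attained in every basis (Example 3.1). Thus, an analysis that uses only the coordinatewise minimality of cluster points cannot do better.

We show that the iterates do better when $U$ is random, the steps are under-relaxed by $\omega\in[2/3,1)$, and the starting point avoids a small set. Theorem 4.1 replaces $\sqrt N$ by $O(\sqrt t)$ at a short $t$th cycle in a bounded region, with no assumption on the functions beyond A1. Theorem 5.1 gives a rate of convergence and a final accuracy that are independent of $n$ and $N$, for convex problems in which $f_0$ is a Lipschitz perturbation of a smooth strongly convex function. The kinks may have any shape and number. We know of no earlier bounds of this kind for general $f_0$.

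The difficulty is that the iterates depend on the directions, which are reused in every cycle, and that each step moves toward a kink. However, a relaxed step is a bijection that multiplies volume by a constant, whatever the objective. This is a nonlinear form of Kahan's determinant identity for the SOR method (Ref. 13). It lets us read a cycle backward as well as forward, and so treat each block of directions as random at both ends of its step. This use of time reversal is modeled on the forward–backward martingale decomposition of Lyons and Zheng (Ref. 14). Pulling exceptional sets back through an iteration is familiar from results on avoiding saddle points (Ref. 15).

In our notation, $V_k$ is the range of $U_k$ and $P_k=U_kU_k^T$. The closed Euclidean ball with center $z$ and radius $R$ is $B(z,R)$, and its volume is $v_R$. The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $\partial$ for the limiting subdifferential (Ref. 16), and we measure the stationarity error by

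$$S(x)=\operatorname{dist}\Big(0,\ \partial f_0(x)+\sum_kU_k\,\partial f_k(U_k^Tx)\Big).$$

When all the functions are convex, $S(x)=\operatorname{dist}(0,\partial f(x))$.

## 2. Relaxed Block Coordinate Descent Method

Let $Y_k(x)$ be a minimizer of $f_0(y)+f_k(U_k^Ty)$ over $y\in x+V_k$. We require it to be a Borel function of $U_k$ and $(I-P_k)x$ alone. Such a selection exists (Ref. 16, Chapter 14), and any one may be fixed. If the minimum is not attained, we set $Y_k(x)=(I-P_k)x$. Fix $\omega\in[2/3,1)$, and let

$$\Phi_k(x)=(1-\omega)x+\omega Y_k(x),\qquad \beta=\log\frac1{1-\omega}>1.$$

**Relaxed BCD Method.**

Initialization. Draw $U$ from the uniform (Haar) distribution on the orthogonal group. Choose $x^0\in\Re^n$.

Cycle $t$, $t\ge1$. Set $z^0=x^{t-1}$, compute

$$y^k=Y_k(z^{k-1}),\qquad z^k=\Phi_k(z^{k-1}),\qquad k=1,\dots,N,$$

and set $x^t=z^N$.

Within a cycle, we write $\Delta_k=z^k-z^{k-1}$ and $\Delta=z^N-z^0$. The $\Delta_k$ are mutually orthogonal. We call the cycle *proper* if all $N$ minima are attained. In a proper cycle, Fermat's rule and the sum and chain rules (Ref. 16, Chapter 10) give vectors with

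$$g^k\in\partial f_0(y^k),\qquad p_k\in\partial f_k(U_k^Ty^k),\qquad P_kg^k+U_kp_k=0.\tag{2}$$

**Lemma 2.1.** The map $\Phi_k$ is a Borel bijection of $\Re^n$. Both $\Phi_k$ and its inverse depend on $U$ only through $U_k$. For every Borel set $Z$,

$$\operatorname{vol}\Phi_k^{-1}(Z)=e^{\beta n_k}\operatorname{vol}Z.$$

**Proof.** On each coset $x+V_k$, the map $Y_k$ is constant, so $\Phi_k$ is a homothety of that coset with ratio $1-\omega$. Its inverse is $x\mapsto(x-\omega Y_k(x))/(1-\omega)$. The volume formula follows from Fubini's theorem. □

Fix $R>0$ and $\lambda\ge1$, and let

$$q_t=\lambda+\beta t.$$

We say that a statement holds *for typical $(U,x^0)$* if, with probability at least $1-e^{-\lambda n}$ over $U$, it holds for all $x^0$ outside a set of volume at most $e^{-\lambda n}v_R$.

For example, let $x^0$ be uniform in a ball of radius $r\le R$, whose center may depend on $U$. With $\lambda=1+\log(R/r)$, such a statement fails with probability at most $2e^{-n}$.

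Sets of pairs $(x,U)$ are measured by the product of volume and Haar probability.

**Lemma 2.2.** For each $\tau\ge\beta$, let $\mathcal B_\tau$ be a Borel set of pairs of measure at most $6^ne^{-\tau n}v_R$. Then, for typical $(U,x^0)$, we have $(x^{t-1},U)\notin\mathcal B_{4q_t}$ for all $t\ge1$.

**Proof.** By Lemma 2.1, the pairs $(x^0,U)$ for which this fails have measure at most

$$\sum_{t\ge1}e^{\beta(t-1)n}\,6^ne^{-4q_tn}\,v_R\le e^{-2\lambda n}v_R.$$

Apply Markov's inequality in $U$. □

## 3. Coordinatewise Minimum Points of $f$

As in Ref. 3, a point $z\in\operatorname{dom}f$ is a coordinatewise minimum point if it minimizes $f$ over $z+V_k$ for every $k$. The next lemma is a quantitative counterpart of Lemma 3.1 there.

**Lemma 3.1.** Every coordinatewise minimum point $z$ satisfies $S(z)\le\sqrt N\operatorname{diam}\partial f_0(z)$.

**Proof.** Relation (2) holds with $y^k=z$. For any $g\in\partial f_0(z)$,

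$$\Big\|g+\sum_kU_kp_k\Big\|^2=\sum_k\|P_k(g-g^k)\|^2\le N(\operatorname{diam}\partial f_0(z))^2.\qquad\square$$

In the next two examples, $N=n\ge2$ and $D>0$. The first shows that some starting points must be excluded, whatever the basis. The second shows that, in a fixed basis, the bad starting points can fill an orthant.

**Example 3.1.** Let $f_0(x)=\|x\|^2/2+D\|x\|$ and $f_k(s)=-Ds$. For every $U$, the origin is a coordinatewise minimum point and a fixed point of the method. Here $\operatorname{diam}\partial f_0(0)=2D$, while both $S(0)$ and the distance from the origin to the minimizer equal $D(\sqrt n-1)$.

**Example 3.2.** Let $U=I$, $f_k\equiv0$, and

$$f_0(x)=\frac12\sum_j(x_j-D)^2+D\max_jx_j.$$

If the other coordinates are nonpositive, then $f$ is minimized in $x_k$ at $x_k=0$. Hence $x^t=(1-\omega)^tx^0\to0$ for every $x^0\le0$. The minimizer has all coordinates equal to $D(1-1/n)$, so its distance from the limit is at least $D\sqrt n/2$.

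## 4. Convergence Analysis: I

We first analyze one cycle in a ball $B(\bar z,R)$, under the following assumption with $D>0$ and $L\ge0$.

(B1) On the interior of $B(\bar z,4R)$, we have $f_0=F+\phi$, where $\nabla F$ is $L$-Lipschitz, $\phi$ is $D$-Lipschitz, and $\phi+(L/2)\|\cdot\|^2$ is convex.

We use the Dvoretzky–Milman theorem for Lipschitz functions, in the sharp form due to Gordon and Schechtman (see Ref. 17, Section 7.2). Let $Q$ be $1$-Lipschitz on the unit sphere of a $d$-dimensional Euclidean space, with mean $M$. If $V$ is a uniformly random subspace of dimension $w$, then

$$\Pr\Big\{\max_{e\in V,\ \|e\|=1}|Q(e)-M|>C\frac{\sqrt w+u}{\sqrt d}\Big\}\le2e^{-u^2},\qquad u\ge0.\tag{3}$$

The following lemma says that $\phi$ grows comparably in all directions of a random subspace, at all scales at once.

**Lemma 4.1.** Assume B1, and let $\phi$ be differentiable at $z\in B(\bar z,R)$. For unit vectors $e$ and $0<s\le2R$, let

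$$Q(s,e)=\frac{\phi(z+se)-\phi(z)}s+\frac{Ls}2.$$

Let $E$ be a subspace of dimension at least $n/2$, and let $V$ be a uniformly random $w$-dimensional subspace of $E$, with orthogonal projector $P_V$. Then there is a Borel function $\zeta=\zeta(z,E,V)$ such that

$$\mathbb E\exp(cn\zeta^2/D^2)\le e^{w},\qquad\|P_V\nabla\phi(z)\|\le\zeta,\tag{4}$$

and, for all $s\in(0,2R]$ and all unit vectors $e,e'\in V$,

$$Q(s,e)\le3Q(s,e')+4\zeta+2D/\sqrt n.\tag{5}$$

**Proof.** Set $Q(0,e)=\langle\nabla\phi(z),e\rangle$ and $a=D/\sqrt n$. The function $Q$ is $D$-Lipschitz in $e$. By convexity, it is continuous and nondecreasing in $s$. Its mean $M(s)$ over the unit sphere of $E$ is therefore continuous and nondecreasing, with $M(0)=0$.

Let $J=\lfloor M(2R)/a\rfloor$. For $0\le j\le J$, let $s_j$ be the least $s$ with $M(s)=ja$, and let $s_{J+1}=2R$. Define

$$\zeta=\max_{0\le j\le J+1}\Big[\max_{e\in V,\ \|e\|=1}|Q(s_j,e)-M(s_j)|-ja/2\Big].$$

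The term $j=0$ equals $\|P_V\nabla\phi(z)\|$. By (3),

$$\Pr\{\zeta>Ca(\sqrt w+u)\}\le\sum_{j\ge0}2e^{-(u+cj)^2}\le Ce^{-u^2}.$$

Integrating this tail gives (4), for a small enough $c$. If $s_j\le s\le s_{j+1}$, then

$$Q(s,e)\le Q(s_{j+1},e)\le\tfrac32(j+1)a+\zeta,\qquad Q(s,e')\ge Q(s_j,e')\ge\tfrac12ja-\zeta.$$

These two inequalities imply (5). □

**Proposition 4.1.** Assume A1 and B1, and let $\tau\ge\beta$. There is a Borel set $\mathcal B$ of pairs, of measure at most $e^{-\tau n}v_R$, with the following property. Suppose that $(z^0,U)\notin\mathcal B$, that the cycle from $z^0$ is proper, and that $z^0,\dots,z^N\in B(\bar z,R)$. Then $\phi$ is differentiable at each $z^k$, and

$$\sum_k\|P_k\nabla\phi(z^k)\|^2\le C\tau D^2,\tag{6}$$

$$\Big\|\nabla F(z^N)+\sum_kU_kp_k\Big\|\le C\sqrt\tau\,D+CL\log(2\tau)\|\Delta\|,\tag{7}$$

where the $p_k$ are as in (2).

**Proof.** *Step 1: The exceptional set.* Let $\bar k$ be the least index with $n_1+\dots+n_{\bar k}>n/2$. We traverse the cycle in four runs, some of which may be empty:

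- forward from $z^0$ through the blocks $1,\dots,\bar k$;
- forward from $z^{\bar k}$ through the blocks $\bar k+1,\dots,N$;
- backward from $z^N$ through the blocks $N,\dots,\bar k$;
- backward from $z^{\bar k-1}$ through the blocks $\bar k-1,\dots,1$.

Each block occurs in one forward run and one backward run. For block $k$ in a given run, let $E$ be the orthogonal complement of the subspaces $V_j$ that precede it in that run. The choice of $\bar k$ gives $\dim E\ge n/2$. Using the forward and the backward run respectively, define

$$\zeta_k^-=\zeta(z^{k-1},E,V_k),\qquad\zeta_k^+=\zeta(z^k,E,V_k).$$

We set $\zeta=0$ at points that lie outside $B(\bar z,R)$ or at which $\phi$ is not differentiable.

For each set $A\subseteq\{0,\dots,N\}$ containing $0$ and $\bar k$, let $\alpha(k)$ be the largest element of $A$ not exceeding $k-1$. Define

$$h_k=\nabla F(z^{k-1})-\nabla F(z^{\alpha(k)}),\qquad\eta_k^A=\|P_kh_k\|/\|h_k\|.$$

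We set $\eta_k^A=0$ if either point lies outside $B(\bar z,R)$ or if $h_k=0$.

Now fix a run, hold fixed the point at which that run begins, and let $U$ be random. A forward run is generated by the maps $\Phi_k$, and a backward run by their inverses. By Lemma 2.1, the point at which the run enters block $k$ is a function of the matrices $U_j$ that precede $k$ in the run. In a forward run, so is $h_k$. Given those matrices, $V_k$ is uniformly distributed in $E$.

Let $T$ be the sum over the run of $(\zeta_k^\pm/D)^2$, with the appropriate sign, or the sum over a forward run of $(\eta_k^A)^2$. Successive conditioning and (4) give

$$\mathbb E\,e^{cnT}\le e^n.$$

For $\eta_k^A$, we apply (4) to the linear function with gradient $h_k/\|h_k\|$.

Integrate over the initial point of the run. The pairs formed by an initial point in $B(\bar z,R)$ and a matrix $U$ for which $T>C_1\tau$ have measure at most $e^{(1-cC_1\tau)n}v_R$. Passing from the initial point of the run to $z^0$ multiplies this measure by at most $e^{\beta n}\le e^{\tau n}$, by Lemma 2.1.

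There are at most $4+2^{n+1}$ sums $T$, and $\tau>1$. Hence, for a large enough absolute constant $C_1$, the union of these sets has measure at most $e^{-\tau n}v_R$. We add the pairs for which $f_0$ is not differentiable at some $z^k$. These form a null set, by Rademacher's theorem and Lemma 2.1. This defines $\mathcal B$.

For a cycle as in the statement, we obtain

$$\sum_k\big[(\zeta_k^-)^2+(\zeta_k^+)^2\big]\le C\tau D^2,\qquad\sum_k(\eta_k^A)^2\le C\tau\quad\text{for every }A.\tag{8}$$

By (4), this proves (6).

*Step 2: The nondifferentiable part.* Fix $k$, and let

$$s=\|\Delta_k\|\le2R,\qquad\epsilon_k=P_k(g^k-\nabla F(y^k)).$$

We claim that

$$\|\epsilon_k\|\le6\zeta_k^-+9\zeta_k^++4D/\sqrt n+7Ls.\tag{9}$$

If $s=0$, then $y^k=z^k$ and (9) follows from (4). Suppose that $s>0$, and consider the convex function

$$\psi(d)=\phi(z^k+d)-\phi(z^k)+(L/2)\|d\|^2,\qquad d\in V_k,\quad\|d\|<3R.$$

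Since $\psi(0)=0$ and $z^k-\Delta_k=z^{k-1}$, convexity and (4) give

$$\psi(-\Delta_k)\le\langle\nabla\psi(-\Delta_k),-\Delta_k\rangle\le s(\zeta_k^-+Ls).$$

Apply (5) at $z^k$, with $e'=-\Delta_k/s$. It shows that $\psi\le s\Gamma$ on the sphere of radius $s$ in $V_k$, where

$$\Gamma=3\zeta_k^-+3Ls+4\zeta_k^++2D/\sqrt n.$$

By convexity, the same bound holds inside this sphere.

Let $d_0=y^k-z^k$. Since $\omega\ge2/3$, we have $\|d_0\|=(1-\omega)s/\omega\le s/2$. Hence

$$\psi(d_0)\ge\langle\nabla\phi(z^k),d_0\rangle\ge-\zeta_k^+s/2.$$

The vector $\gamma=\epsilon_k+Ld_0$ is a subgradient of $\psi$ at $d_0$. Moving from $d_0$ by $s/2$ in the direction of $\gamma$ gives

$$s\Gamma\ge\psi(d_0)+s\|\gamma\|/2.$$

Thus $\|\gamma\|\le2\Gamma+\zeta_k^+$, which proves (9).

By (2),

$$P_k\nabla F(z^{k-1})+U_kp_k=P_k\big(\nabla F(z^{k-1})-\nabla F(y^k)\big)-\epsilon_k,$$

and $\|y^k-z^{k-1}\|\le3s/2$. These vectors lie in the orthogonal subspaces $V_k$. Using (8), (9), and $N\le n$, we get

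$$\Big\|\sum_kP_k\nabla F(z^{k-1})+\sum_kU_kp_k\Big\|\le C\sqrt\tau\,D+CL\|\Delta\|.\tag{10}$$

*Step 3: The differentiable part.* We construct a set $A$ by starting from $\{0\}$ and examining $k=1,\dots,N$ in turn. We add $k$ if $k=\bar k$ or if

$$\|z^k-z^{\alpha(k)}\|^2>\|\Delta\|^2/\tau.$$

Since the steps are orthogonal, $A$ has at most $\tau+2$ elements. Also, $\|h_k\|^2\le L^2\|\Delta\|^2/\tau$ for all $k$. So (8) yields

$$\Big\|\sum_kP_k\nabla F(z^{k-1})-\sum_kP_k\nabla F(z^{\alpha(k)})\Big\|\le CL\|\Delta\|.\tag{11}$$

List $A$ as $\alpha_0<\alpha_1<\cdots$. Let $G_i=\nabla F(z^{\alpha_i})$, and let $\Pi_i$ be the sum of the $P_k$ with $\alpha(k)=\alpha_i$. For $l\ge0$, set

$$w^l=\sum_i\Pi_i\,G_{2^l\lfloor i/2^l\rfloor}.$$

Then $w^0$ is the second sum in (11), and $w^l=\nabla F(z^0)$ once $2^l\ge\tau+2$. Grouping the indices $i$ by the value $j=\lfloor i/2^l\rfloor$, we find

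$$\|w^l-w^{l+1}\|^2\le\sum_{j\text{ odd}}\|G_{j2^l}-G_{(j-1)2^l}\|^2\le L^2\|\Delta\|^2.$$

The last inequality holds because the differences are taken across disjoint parts of the cycle. Hence

$$\|w^0-\nabla F(z^0)\|\le CL\log(2\tau)\|\Delta\|.$$

Together with (10), (11), and $\|\nabla F(z^N)-\nabla F(z^0)\|\le L\|\Delta\|$, this proves (7). □

Our first main result describes where the method can slow down.

**Theorem 4.1.** Assume A1, and fix a tolerance $\rho\in(0,R]$. For typical $(U,x^0)$, the following holds for every $t\ge1$. If cycle $t$ is proper, $\|x^{t-1}\|\le R$, and $\|x^t-x^{t-1}\|\le\rho$, then the point

$$\hat y=x^{t-1}+(x^t-x^{t-1})/\omega$$

satisfies

$$S(\hat y)\le C\sqrt{q_t}\,\Big[\operatorname{diam}\partial f_0\big(B(x^{t-1},9\rho)\big)+\sigma\rho\Big].$$

**Proof.** Choose a $\rho$-net of $B(0,R)$ with at most $(3R/\rho)^n$ points. For each net point $\bar z$, choose $\bar g\in\partial f_0(\bar z)$ and set

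$$F=\langle\bar g,\cdot\rangle,\qquad L=\sigma,\qquad D=\operatorname{diam}\partial f_0(B(\bar z,8\rho))+\sigma\rho.$$

If $D>0$, then B1 holds with $2\rho$ in place of $R$. Let $\mathcal B_\tau$ be the union of the resulting sets from Proposition 4.1. Its measure is at most

$$(3R/\rho)^ne^{-\tau n}v_{2\rho}=6^ne^{-\tau n}v_R,$$

so Lemma 2.2 applies.

Consider a cycle as in the statement, and a net point $\bar z$ within $\rho$ of $x^{t-1}$. The points $z^k$ lie in $B(\bar z,2\rho)$. The points $y^k$ and $\hat y$ lie in $B(\bar z,3\rho)$, and $U_k^T\hat y=U_k^Ty^k$. If $D=0$, then $\partial f_0$ is constant on this ball, and (2) gives $S(\hat y)=0$. Otherwise, (7) with $\tau=4q_t$ gives

$$S(\hat y)\le D+\Big\|\bar g+\sum_kU_kp_k\Big\|\le C\sqrt{q_t}\,D.$$

Finally, $B(\bar z,8\rho)\subseteq B(x^{t-1},9\rho)$. □

The tolerance $\rho$ may be arbitrarily small, at no cost in the constant. Theorem 4.1 thus replaces the factor $\sqrt N$ of Lemma 3.1 by $C\sqrt{q_t}$, which is a gain as long as $q_t$ is small compared with $N$. As in Theorem 4.1 of Ref. 3, the separable terms need not be convex.

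## 5. Convergence Analysis: II

For convex problems, the method never increases $f$, so any accuracy reached in the early cycles is kept. We make the following assumptions, with $D>0$ and $0<\mu\le L$.

(C1) The functions $f_0,f_1,\dots,f_N$ are convex.

(C2) On the interior of $B(0,4R)$, there is a $\mu$-strongly convex function $F$ with $L$-Lipschitz gradient such that $\phi=f_0-F$ is $D$-Lipschitz.

The method does not use $F$. The function $f_0$ need not be strictly convex, and it may be piecewise linear. We write $\kappa=L/\mu$ and $f^*=\inf f$.

**Theorem 5.1.** Assume A1, C1, and C2. For typical $(U,x^0)$, the following holds. If $f(x^0)<\infty$ and $\{x:f(x)\le f(x^0)\}\subseteq B(0,R)$, then $\{f(x^t)\}$ is nonincreasing and, for all $t\ge1$,

$$f(x^t)-f^*\le e^{-t/(K_t+1)}\big(f(x^0)-f^*\big)+K_t\,q_t\,\frac{D^2}\mu,\tag{12}$$

where $K_t=C\kappa^2\log^2(2q_t)$. Moreover, every minimizer $x^*$ of $f$ satisfies

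$$\|x^t-x^*\|\le4D/\mu+2\sqrt{(f(x^t)-f^*)/\mu}.\tag{13}$$

**Proof.** The level set is compact. By induction, every block minimum is attained and

$$f(z^k)\le(1-\omega)f(z^{k-1})+\omega f(y^k)\le f(z^{k-1}).\tag{14}$$

So all cycles are proper and lie in $B(0,R)$. Assumption B1 holds with $\bar z=0$, because $f_0$ and $(L/2)\|\cdot\|^2-F$ are convex. By Lemma 2.2 and Proposition 4.1, we may assume that (6) and (7) hold in each cycle $i$, with $\tau=4q_i$. Fix a cycle, and let $\delta=f(z^0)-f(z^N)$.

We first bound $\|\Delta\|$. The function $f$ is nonincreasing along the segment from $z^{k-1}$ to $y^k$. Hence its directional derivative at $z^k$ in the direction $-\Delta_k$ is nonnegative. Since $f-\phi$ is $\mu$-strongly convex,

$$(f-\phi)(z^{k-1})-(f-\phi)(z^k)\ge\frac\mu2\|\Delta_k\|^2-\|P_k\nabla\phi(z^k)\|\,\|\Delta_k\|.$$

Sum over $k$, and use (6) and $|\phi(z^0)-\phi(z^N)|\le D\|\Delta\|$. This gives $\delta\ge(\mu/2)\|\Delta\|^2-C\sqrt\tau D\|\Delta\|$, and therefore

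$$\mu\|\Delta\|^2\le4\delta+C\tau D^2/\mu.\tag{15}$$

Next we bound $f(z^N)-f^*$. Let

$$b_k=f_k(U_k^Tz^k)-f_k(U_k^Ty^k)-\langle U_kp_k,z^k-y^k\rangle.$$

By (2) and the convexity of $f_0$, we have $b_k\le f(z^k)-f(y^k)$. By (14) and $\omega\ge1/2$, the right side is at most $f(z^{k-1})-f(z^k)$. Thus $\sum_kb_k\le\delta$.

Let $g=\nabla F(z^N)+\sum_kU_kp_k$. Since $U_k^Tz^k=U_k^Tz^N$, the subgradient inequalities for the $f_k$ and Assumption C2 give

$$f(x^*)\ge f(z^N)-\sum_kb_k-(\|g\|+D)\|x^*-z^N\|+\frac\mu2\|x^*-z^N\|^2.$$

Using (7) and (15), we conclude that

$$f(z^N)-f^*\le\delta+\frac{(\|g\|+D)^2}{2\mu}\le C\kappa^2\log^2(2\tau)\Big(\delta+\frac{\tau D^2}\mu\Big).$$

Write $\theta_i=f(x^i)-f^*$ and $\bar\theta=K_tq_tD^2/\mu$. For $1\le i\le t$, the last inequality gives $\theta_i\le K_t(\theta_{i-1}-\theta_i)+\bar\theta$, that is,

$$\theta_i-\bar\theta\le\frac{K_t}{K_t+1}(\theta_{i-1}-\bar\theta).$$

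Iterating proves (12). Finally, (13) follows from

$$f(x^t)-f^*\ge f(x^t)+f(x^*)-2f\Big(\frac{x^t+x^*}2\Big)\ge\frac\mu4\|x^t-x^*\|^2-D\|x^t-x^*\|.\qquad\square$$

**Corollary 5.1.** In the setting of Theorem 5.1, let

$$\Lambda=\log\big(3+\mu(f(x^0)-f^*)/D^2\big).$$

There is a constant $C'$, depending only on upper bounds for $\kappa,\lambda,\beta$, such that

$$\|x^t-x^*\|\le C'\sqrt\Lambda\,\log^2(2\Lambda)\,\frac D\mu\qquad\text{for all }t\ge C'\Lambda\log^2(2\Lambda).$$

The same bound holds for every cluster point of $\{x^t\}$.

**Proof.** We have $q_t=O(t)$ and $K_t=O(\log^2(2t))$. So some $t_0=O(\Lambda\log^2(2\Lambda))$ satisfies $t_0\ge(K_{t_0}+1)\Lambda$. By (12),

$$f(x^{t_0})-f^*=O\big(\Lambda\log^4(2\Lambda)\big)D^2/\mu.$$

Monotonicity extends this bound to all $t\ge t_0$. Apply (13). □

Consider again Example 3.2, with $x^0\in[-D,0]^n$. Here $L=\mu=1$ and $0\le f^*\le f(x^0)\le2nD^2$. We may take $R=5D\sqrt n$, so that $v_R\le(21D)^n$, and $\lambda=5$. In the standard basis, every point of this cube leads to an error of at least $D\sqrt n/2$. In a random basis, with probability at least $1-e^{-5n}$, all but a fraction $e^{-n}$ of the cube leads to an error $O(D\sqrt{\log n}\,(\log\log n)^2)$.

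Even for quadratic functions, the rate of the cyclic method in a worst-case basis deteriorates logarithmically with $n$ (Ref. 18; see also Ref. 6). Step 3 of Proposition 4.1 is the Rademacher–Menshov dyadic argument that underlies such bounds. The random basis reduces its number of levels from about $\log N$ to about $\log\tau$.

The next result shows that the error cannot be $o(D)$.

**Proposition 5.1.** Let $N=n$, $f_k\equiv0$, and $f_0(x)=\|x\|^2/2+D|x_1|$. There is an absolute constant $c_0>0$ with the following property. With probability tending to $1$ as $n\to\infty$, there is a set of starting points, of volume at least $v_{c_0D}$, whose level sets lie in $B(0,D)$ and from which all iterates stay at distance at least $c_0D$ from the minimizer $0$.

**Proof.** Use the coordinates $s=U^Tx$. Then $x_1=\langle a,s\rangle$, where $a$ is uniform on the unit sphere. Write $a$ as a normalized Gaussian vector. A union bound and the law of large numbers show that, with probability tending to $1$,

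$$\min_k|a_k|\ge n^{-2},\qquad\prod_k|a_k|\ge(c/\sqrt n)^n.$$

Let

$$Z=\{s:\ |s_k|\le D|a_k|/2\text{ for all }k,\ \ |\langle a,s\rangle|\le Dn^{-5}\}.$$

On $Z$, we have $f\le D^2/2$, so the level sets lie in $B(0,D)$.

The minimum in coordinate $k$ lies on the hyperplane $x_1=0$ whenever $|s_k-x_1/a_k|\le D|a_k|$. In that case, the relaxed step multiplies $x_1$ by $1-\omega$ and has length at most $\omega n^2|x_1|$. Start in $Z$, and suppose that the first $i$ steps are of this kind. Their total length, plus the distance to the hyperplane along the next coordinate, is at most

$$Dn^{-3}\Big[\sum_{j<i}\omega(1-\omega)^j+(1-\omega)^i\Big]=Dn^{-3}\le\frac D2\min_k|a_k|.$$

So the next step is also of this kind. By induction, all iterates stay within $Dn^{-3}$ of the starting point.

For $s$ uniform on the box $|s_k|\le D|a_k|/2$, the variable $\langle a,s\rangle$ has a symmetric unimodal density on $[-D/2,D/2]$. Hence, for a small enough $c_0$,

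$$\operatorname{vol}Z\ge2n^{-5}D^n\prod_k|a_k|\ge v_{3c_0D}.$$

For large $n$, the set $Z\setminus B(0,2c_0D)$ has the required properties. □

In this example, take $R=D$ and a fixed $\lambda>\log(1/c_0)$. The exceptional set of Theorem 5.1 is then too small to contain these starting points. The upper bound $O(D)$ of Corollary 5.1 is therefore attained up to a constant.

Two limitations remain. First, the unrelaxed method $\omega=1$ is not covered, although $\omega$ enters the bounds only through $\log(1/(1-\omega))$. Second, we do not know the best dependence on $t$ in Theorem 4.1, or on $\kappa$ and $\Lambda$ in Corollary 5.1.

## 6. Applications

We give two ways of verifying Assumption C2, and one situation in which the basis need not be changed. Throughout, the $f_k$ are proper, lsc, and convex.

**Example 6.1. Functions with Small Subgradient Jumps.** Let $f_0$ be finite and $\mu$-strongly convex on $\Re^n$, and suppose that

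$$\|g-g'\|\le L\|x-x'\|+D,\qquad\text{for all }x,x',\ g\in\partial f_0(x),\ g'\in\partial f_0(x').$$

No decomposition of $f_0$ is given. We construct one, starting from a quadratic upper bound of the kind used for inexact oracles in Ref. 19.

Let $h=f_0-(\mu/2)\|\cdot\|^2$. For $g\in\partial h(x)$, the paraboloid

$$y\mapsto h(x)+\langle g,y-x\rangle+L\|y-x\|^2$$

lies above $h-D^2/(2L)$. Let $H$ be the closed convex hull of the infimum of all these paraboloids. Then $h-D^2/(2L)\le H\le h$. The conjugate of $H$ is a supremum of $1/(2L)$-strongly convex functions, so $\nabla H$ is $2L$-Lipschitz. For $g\in\partial h(x)$ and all $d$,

$$\langle g,d\rangle\le h(x+d)-h(x)\le\langle\nabla H(x),d\rangle+L\|d\|^2+D^2/(2L).$$

This gives $\|g-\nabla H(x)\|\le\sqrt2D$. Thus C2 holds with $F=H+(\mu/2)\|\cdot\|^2$, and with $2L+\mu$ and $\sqrt2D$ in place of $L$ and $D$.

**Example 6.2. Sample Average Approximation.** Let $h(\cdot,\xi)$ be a finite convex function for each value of a random element $\xi$. Suppose that $F=\mathbb E\,h(\cdot,\xi)$ is finite, and that it is $\mu$-strongly convex with $L$-Lipschitz gradient on $B(0,5R)$. Suppose also that the increments are sub-Gaussian:

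$$\mathbb E\exp\big(\theta[h(x,\xi)-h(x',\xi)-F(x)+F(x')]\big)\le\exp\big(\theta^2G^2\|x-x'\|^2/2\big)$$

for all $\theta,x,x'$. Let $f_0$ be the average of $h(\cdot,\xi_i)$ over $m\ge n$ independent samples, drawn independently of $U$. No form is imposed on the kinks of $h$. It may, for instance, be a maximum of affine functions or a recourse cost.

Let $\phi=f_0-F$ and $\rho=R\sqrt{n/m}$. The process $\phi$ has sub-Gaussian increments with parameter $G/\sqrt m$. By Dudley's inequality (Ref. 20, Theorem 8.1.6), its oscillation on a given ball of radius $2\rho$ is at most $CG\rho(\sqrt n+u)/\sqrt m$, with probability at least $1-2e^{-u^2}$. Take a union bound over a $\rho$-net of $B(0,4R)$ with at most $(12R/\rho)^n$ points. With probability at least $1-e^{-n}$,

$$|\phi(x+\rho e)-\phi(x)|\le CG\rho\sqrt{(n/m)\log(2m/n)}$$

for all $x\in B(0,4R)$ and all unit vectors $e$. For $g\in\partial f_0(x)$, convexity gives

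$$\rho\langle g-\nabla F(x),e\rangle\le\phi(x+\rho e)-\phi(x)+L\rho^2/2.$$

On this event, C2 therefore holds with

$$D=C(G+LR)\sqrt{(n/m)\log(2m/n)}.$$

Suppose that $G,L,R,1/\mu,\lambda,\beta$, and $f(x^0)-f^*$ are bounded by constants, and that the initial level set lies in $B(0,R)$. By Corollary 5.1, for typical $(U,x^0)$, all iterates after $O(\log^2(2m/n))$ cycles lie within

$$O\big(\sqrt{n/m}\,\log^2(2m/n)\big)$$

of every minimizer of the sampled problem. Thus a number of samples proportional to $n$ suffices for any fixed accuracy. With scalar blocks, the bound of Lemma 3.1 for the same $D$ is small only when $m$ is large compared with $n^2$.

**Example 6.3. Rotation-Invariant Data.** Suppose that $f_0$ is a random convex function, and that $x\mapsto f_0(Wx)$ has the same distribution as $f_0$ for every orthogonal $W$. Select block minimizers of least norm. In the coordinates $U^Tx$, the method for $f_0$ in the basis $U$ is the method for $f_0(U\,\cdot)$ in the standard basis. The latter function has the same distribution as $f_0$, and Assumption C2 is invariant under rotations.

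Theorem 5.1 therefore holds with $U=I$ on the event that C2 holds, with the probability now taken over $f_0$. In this case, the $f_k$ may be $\ell_1$ penalties, group penalties, or bound constraints on the original variables.
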